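# Principal Component Bases in the Differential Privacy Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Differentially private PCA outputs a basis, but its accuracy is usually measured on the subspace that the basis spans. Shang et al. [2021] measure the basis itself, by $\mathbb E\|V-\hat V\|_F^2$ for a non-private solution $\hat V$. We determine the minimax rate of this loss when $\hat V$ may depend on the data and a public seed, but not on the privacy noise. For $k$ components in dimension $d$, with $n$ records, privacy parameter $\epsilon$ and eigengap $\gamma$, the rate is
$$\frac{kd}{(n\epsilon\gamma)^2}+\frac1{n\epsilon\gamma}.$$
Under concentrated differential privacy our bounds match within a factor $\log n$, and within a constant on a wide range of parameters. The first term is the cost of the subspace. The second is the additional cost of a basis, and it contains neither $k$ nor $d$. The Gaussian mechanism and the noisy power method cannot attain this rate under any post-processing, since they pay $\sqrt{kd}/(n\epsilon\gamma)$. Our polynomial-time algorithm avoids this loss by privately releasing a linearized determinant.

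## 1 INTRODUCTION

Principal component analysis (PCA) is commonly used to replace a record $x\in\mathbb R^d$ by the features $V^\top x$, where $V$ is an orthonormal basis of the top-$k$ eigenspace of the second moment matrix. These features depend on the basis. A classifier trained on one basis can fail on a rotated copy, and two accurate estimates with opposite signs average to zero. Without privacy, any fixed convention removes the ambiguity. With privacy, the convention must also survive the noise.

### 1.1 DIFFERENTIALLY PRIVATE BASES

Shang et al. [2021] analyze two noisy stochastic PCA algorithms in the loss $\mathbb E\|V-\hat V\|_F^2$, where $\hat V$ is an unperturbed optimal solution. For their variance-reduced method they state a bound of order $\sqrt k\,d\log n/(n\epsilon)^2$, and their Lemma 2 relates this loss to the distance between projectors.

The loss has two readings. If $\hat V$ is aligned with $V$ after $V$ has been drawn, it is a subspace distance. If $\hat V$ is fixed before the noise is drawn, for example by a noiseless run from the same public initialization, it is a stronger loss, as the pair $v,-v$ shows. We take the second reading and ask:

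*How accurately can a private algorithm reproduce a non-private basis, if the convention defining that basis is chosen as favorably as possible?*

The obvious method estimates the subspace and then applies the convention to the estimate. We show that, with the standard subspace estimators, this loses a factor of order up to $\sqrt{kd}/\log n$.

**Table 1:** Worst-case error $\mathbb E\|V-\hat V\|_F^2$, with $N=n\epsilon\gamma\ge\sqrt d$. The lower bounds hold for every convention.

| Algorithm | Error | Result |
|---|---|---|
| Any private algorithm, no public seed | $\Omega(1)$ | Theorem 5 |
| Gaussian mechanism or noisy power method, any post-processing | $\Omega(\min\{1,\sqrt{kd}/N\})$ | Theorem 6 |
| DP-Basis (this paper) | $O\big(\frac{kd}{N^2}+(\frac1N+\frac{k^2}{N^2})\log n\big)$ | Theorem 4 |
| Any private algorithm | $\Omega\big(\frac{kd}{N^2}+\frac1N\big)$ | Theorem 5 |

### 1.2 OUR MAIN CONTRIBUTIONS

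- We give two algorithms. DP-Sign recovers the orientation of the principal subspace by adding one private number to the Gaussian mechanism. DP-Basis recovers the entire basis. Both are private for every dataset and every seed.
- We prove a lower bound for all algorithms and conventions. It matches DP-Basis within $O(\log n)$, and within a constant when $k\log n\le d$ and $N\log n\le kd$. Up to logarithms, the optimal error decays as $n^{-2}$ until $N\approx kd$ and as $n^{-1}$ afterwards.
- We prove a larger lower bound for mechanisms whose noise is calibrated to the Frobenius norm. In particular, the Gaussian mechanism is rate-optimal for the subspace but not for a basis.

Section 2 reviews earlier work and Section 3 defines the problem. Section 4 presents the algorithms and lower bounds, and Section 5 concludes. All proofs are in the Supplementary Materials.

## 2 RELATED WORK

### 2.1 DIFFERENTIALLY PRIVATE PCA

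The standard methods are the exponential mechanism [Chaudhuri et al., 2012], the Gaussian mechanism [Dwork et al., 2014] and the noisy power method [Hardt and Price, 2014]. Later work obtains optimal statistical rates [Liu et al., 2022, Cai et al., 2024, Düngler and Sanyal, 2026], adapts to coherence [d'Orsi and Novikov, 2025, Nguyen et al., 2026], and removes the eigengap [Gu et al., 2026]. To our knowledge, these guarantees are all invariant under a change of basis, so they do not bound our loss.

The term $kd/N^2$ is the familiar subspace rate, and we do not claim it as new. Related lower bounds appear in Dwork et al. [2014], Cai et al. [2024] and Tsfadia [2024]. We prove the version needed here by the fingerprinting method [Bun et al., 2014, 2017].

### 2.2 SIGN AND BASIS AMBIGUITY

Distributed PCA aligns local estimates with a reference by sign fixing [Garber et al., 2017] or Procrustes fixing [Charisopoulos et al., 2021]. That reference is itself an estimate, so it does not define a target independent of the noise. Topology obstructs continuous conventions in many settings [Dym et al., 2024], and our $1/N$ bound quantifies the simplest such obstruction under privacy. Public seeds are used for a similar purpose in replicable learning [Impagliazzo et al., 2022].

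We borrow several techniques. Choosing a sign by a Gaussian vector is hyperplane rounding [Goemans and Williamson, 1995]. Our corrections are one-step estimators, as in debiased PCA [Janková and van de Geer, 2021]. Randomizing directions so that clipping becomes harmless is used in private mean estimation [Huang et al., 2021]. The proof of Theorem 6 follows the spirit of the rotation argument of Kindler and O'Donnell [2012].

## 3 PRELIMINARIES AND DEFINITIONS

### 3.1 NOTATIONS

A dataset $X$ has rows $x_1,\dots,x_n\in\mathbb R^d$ with $\|x_i\|\le1$. The matrix $A=X^\top X/n$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_d$, and $P$ projects onto its top-$k$ eigenspace. A *frame* is a matrix with $k$ orthonormal columns. A *Gaussian matrix* has independent $\mathcal N(0,1)$ entries.

We write $\|\cdot\|$ for the spectral norm and $\operatorname{adj}$ for the adjugate. The map $\operatorname{clip}_b$ is the projection onto the Frobenius ball of radius $b$. The symbols $c,C,\lesssim,\gtrsim$ involve only absolute constants.

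For $Y\in\mathbb R^{k\times(k-1)}$ of full rank, let $Q(Y)=Y(Y^\top Y)^{-1/2}$. For $o=\pm1$, let $R(Y,o)$ be the orthogonal matrix with determinant $o$ whose first $k-1$ columns are $Q(Y)$. When $k=1$, $R(Y,o)=o$. Ties and rank deficiencies are resolved by any fixed rule.

### 3.2 PROBLEM SETUP

A public random seed $\xi$ is drawn independently of $X$. A *convention* is a measurable map that assigns to $(X,\xi)$ a frame $\hat V$ with $\hat V\hat V^\top=P$. An *algorithm* receives $(X,\xi)$, uses additional secret randomness, and outputs a frame $V$. The risk of the pair is
$$\mathcal R=\sup_{X\in\mathcal X_\gamma}\mathbb E\|V-\hat V\|_F^2,\qquad \mathcal X_\gamma=\{X:\lambda_k-\lambda_{k+1}\ge\gamma\}.$$
The expectation covers both sources of randomness. The minimax risk $\mathcal R^*$ is the infimum over seed distributions, conventions and private algorithms.

**Remark 1.** The problem can also be stated without conventions. Let $V'$ be a second run with the same data and seed. Up to constants, $\mathcal R^*$ is the minimax value of
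$$\mathbb E\|VV^\top-P\|_F^2+\mathbb E\|V-V'\|_F^2 .$$
Each term is at most $4\mathcal R$. Conversely, let $\hat V$ be the basis of $P$ nearest to $\bar V=\mathbb E[V\mid X,\xi]$. Then $\|V-\hat V\|_F\le2\|V-\bar V\|_F+\|VV^\top-P\|_F$, and $2\mathbb E\|V-\bar V\|_F^2=\mathbb E\|V-V'\|_F^2$.

### 3.3 SOME ASSUMPTIONS

Throughout, $d\ge2k$, $n\ge3$, $0<\epsilon\le1$ and $0<\gamma\le1/k$. The last condition is necessary for $\mathcal X_\gamma$ to be nonempty. The algorithms receive $\gamma$, but the gap is needed only for utility. We put
$$N=n\epsilon\gamma\le n/k .$$

### 3.4 DIFFERENTIAL PRIVACY

Two datasets are neighbors if they differ in one row. Let $\nu,\nu'$ be the corresponding output laws for a fixed seed. Both definitions below are required for all neighbors and **every** seed.

**Definition 1** [Dwork et al., 2006]. An algorithm is $(\epsilon,\delta)$-DP if $\nu(\mathcal O)\le e^\epsilon\nu'(\mathcal O)+\delta$ for all events $\mathcal O$.

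**Definition 2** [Bun and Steinke, 2016]. An algorithm is $\epsilon$-CDP (that is, $\epsilon^2/2$-zCDP) if the Rényi divergences satisfy $D_\alpha(\nu\|\nu')\le\alpha\epsilon^2/2$ for all $\alpha>1$.

We use three facts from Bun and Steinke [2016]. Gaussian noise of standard deviation $\Delta/\epsilon$ makes a query of $\ell_2$-sensitivity $\Delta$ satisfy $\epsilon$-CDP. Under adaptive composition the values $\epsilon^2$ add. Finally, $\epsilon$-CDP implies $(\epsilon^2/2+\epsilon\sqrt{2\log(1/\delta)},\delta)$-DP. Our upper bounds therefore hold under $(\epsilon,\delta)$-DP with $N$ replaced by $N/\sqrt{\log(e/\delta)}$.

## 4 DIFFERENTIALLY PRIVATE ALGORITHMS FOR PRINCIPAL BASES

Our seed is a Gaussian matrix $H\in\mathbb R^{d\times k}$. A superscript $\circ$ deletes the last column of a matrix. For any frame $U$ with $UU^\top=P$, our convention is
$$\hat V=U\,R\big(U^\top H^\circ,\ \operatorname{sign}\det(U^\top H)\big).\tag{1}$$
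This does not depend on the choice of $U$. For $k=1$ it selects the leading eigenvector that has positive inner product with $H$.

### 4.1 PRIVATE ORIENTATION VIA A LINEARIZED DETERMINANT

We first release $\tilde A=A+E$ by the Gaussian mechanism. Let $(\tilde\lambda_i,\tilde u_i)$ be its eigenpairs in decreasing order, and put $\tilde U=[\tilde u_1,\dots,\tilde u_k]$ and $\tilde U_\perp=[\tilde u_{k+1},\dots,\tilde u_d]$. Define the $(d-k)\times k$ matrices
$$S(x)_{ji}=\frac{\langle\tilde u_{k+j},x\rangle\langle\tilde u_i,x\rangle}{\max\{\tilde\lambda_i-\tilde\lambda_{k+j},\,\gamma/2\}},\qquad L_1=\frac1n\sum_{i=1}^nS(x_i).\tag{2}$$
Always $\|S(x)\|_F\le1/\gamma$. The average $L_1$ describes the true subspace up to a second-order error.

**Lemma 1.** *Let $X\in\mathcal X_\gamma$ and $\tau=\|E\|/\gamma\le1/8$. The range of $P$ is spanned by $\tilde U+\tilde U_\perp L$ for a matrix $L$ with*
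$$\|L\|_F\le2\sqrt k\,\tau,\qquad\|L-L_1\|_F\le6\sqrt k\,\tau^2 .$$
*The frame $U=(\tilde U+\tilde U_\perp L)(I+L^\top L)^{-1/2}$ satisfies $\|U-\tilde U\|_F\le3\sqrt k\,\tau$ and $\|U-\tilde U-\tilde U_\perp L_1\|_F\le8\sqrt k\,\tau^2$.*

Put $H_1=\tilde U^\top H$ and $H_2=\tilde U_\perp^\top H$. The orientation we need is $\hat o=\operatorname{sign}\det(\tilde U^\top PH)$. In the setting of Lemma 1,
$$\hat o=\operatorname{sign}\det(U^\top H)=\operatorname{sign}\det(H_1+L^\top H_2).$$
Linearizing this determinant and substituting $L_1$ for $L$ gives an average over records. A record chosen with knowledge of $H$ could contribute a large term. The actual records are independent of $H$, so a much smaller clipping threshold leaves them untouched with high probability.

> **Algorithm 1: DP-Sign**
>
> **Input:** data $X$, seed $H$, parameters $\epsilon,\gamma$.
> 1. Set $\tilde A=A+E$, where $E$ is symmetric with independent $\mathcal N(0,(3/(n\epsilon))^2)$ entries on and above the diagonal.
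> 2. Compute $\tilde U,H_1,H_2$ and $z_i=\operatorname{tr}\big(\operatorname{adj}(H_1)S(x_i)^\top H_2\big)$.
> 3. Set $b_1=4\log n\,\|\operatorname{adj}H_1\|_F/(\gamma\sqrt k)$ and draw $\zeta\sim\mathcal N(0,(4b_1/(n\epsilon))^2)$.
> 4. Set $o=\operatorname{sign}\big(\det H_1+\frac1n\sum_i\operatorname{clip}_{b_1}(z_i)+\zeta\big)$.
>
> **Output:** $\tilde A$ and $o$.

**Theorem 1 (Privacy Guarantee for DP-Sign).** *Algorithm 1 is $(\epsilon/\sqrt2)$-CDP.*

**Theorem 2 (Utility Guarantee for DP-Sign).** *For every $X\in\mathcal X_\gamma$,*
$$\Pr[o\ne\hat o]\le C\Big(\frac{kd}{N^2}+\frac{\log n}N\Big).$$

### 4.2 PRIVATE BASIS COMPUTATION VIA A ONE-STEP CORRECTION

It remains to estimate $U^\top H^\circ$. The uncorrected estimate $H_1^\circ$ can have entrywise error of order $\sqrt d/N$. A second correction replaces this by noise of order $\sqrt{k+\log n}/N$, plus a second-order term.

> **Algorithm 2: DP-Basis**
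>
> **Input:** data $X$, seed $H$, parameters $\epsilon,\gamma$.
> 1. Run DP-Sign.
> 2. Set $b_2=(\sqrt k+2\sqrt{\log n})/\gamma$ and $\sigma=4b_2/(n\epsilon)$.
> 3. Set $Y=H_1^\circ+\frac1n\sum_i\operatorname{clip}_{b_2}\big(S(x_i)^\top H_2^\circ\big)+\sigma Z$, with $Z\in\mathbb R^{k\times(k-1)}$ Gaussian.
>
> **Output:** $V=\tilde U\,R(Y,o)$.

The cost is one eigendecomposition and $O(nd^2+ndk^2+d^3)$ further operations.

**Theorem 3 (Privacy Guarantee for DP-Basis).** *Algorithm 2 is $\epsilon$-CDP.*

**Theorem 4 (Utility Guarantee for DP-Basis).** *With the convention (1), every $X\in\mathcal X_\gamma$ satisfies*
$$\mathbb E\|V-\hat V\|_F^2\le C\Big(\frac{kd}{N^2}+\Big(\frac1N+\frac{k^2}{N^2}\Big)\log n\Big).$$

### 4.3 LOWER BOUNDS AND COMPARISON WITH RELATED WORK

**Theorem 5 (Lower Bound for All Algorithms).** *Let $\gamma\le1/(6k)$ and $N\ge1$. Consider any convention and any algorithm that is $\epsilon$-CDP (in which case put $\delta=0$) or $(\epsilon,\delta)$-DP.*

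*(a) If $\delta\le\epsilon/4$, then $\mathcal R\ge1/(224N)$. If in addition the seed is constant, then $\mathcal R\ge1/16$.*

*(b) If $\delta\le\epsilon/(4\sqrt d)$ and $N\ge\sqrt d$, then $\mathcal R\ge c\,(kd/N^2+1/N)$.*

**Remark 2.** Fix all parameters other than $n$, with $\delta\le\epsilon/4$. Part (a) rules out a risk of order $\log n/n^2$. The bound in Theorem 4 of Shang et al. [2021] therefore cannot hold for a private algorithm if $\hat V$ is fixed before the secret randomness is drawn. Part (a) does not apply when $\hat V$ is aligned afterwards.

Call an algorithm *Frobenius-calibrated* if, for every seed and all datasets $X,X'$ with second moment matrices $A,A'$, its output laws satisfy
$$d_{\rm TV}(\nu,\nu')\le n\epsilon\|A-A'\|_F.\tag{3}$$
By Pinsker's inequality, this covers the Gaussian mechanism with noise level at least $1/(n\epsilon)$. By the chain rule for relative entropy, it also covers every method that sees the data through $T$ adaptive products $AV_t$, with $\|V_t\|\le1$ and Gaussian noise level at least $\sqrt T/(n\epsilon)$. Examples are the noisy power method and noisy full-gradient ascent, calibrated for row privacy. Condition (3) survives any post-processing, including post-processing that uses the seed.

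**Theorem 6 (Lower Bound for Frobenius-Calibrated Algorithms).** *Let $\gamma\le1/(6k)$ and $N\ge1$. For every convention, every Frobenius-calibrated algorithm has*
$$\mathcal R\ge c\min\{1,\sqrt{kd}/N\}.$$

To reach a small error $\alpha$, these methods need $N\gtrsim\sqrt{kd}/\alpha$. Up to logarithms, DP-Basis needs only $\sqrt{kd/\alpha}+1/\alpha$. At $N=kd$, their error is $\Omega((kd)^{-1/2})$ and ours is $O(\log n/(kd))$.

**Remark 3.** Omitting both corrections gives the Frobenius-calibrated output $\tilde UR(H_1^\circ,\operatorname{sign}\det H_1)$. Its risk is $O(t+t^2\log(e+k/t^2))$ with $t=\sqrt{kd}/N$ (see Section C). Hence Theorem 6 is sharp for large $N$. It also follows that $\mathcal R^*=\Theta(1/N)$ under $\epsilon$-CDP when $k$ and $d$ are fixed.

## 5 CONCLUSIONS

Up to a factor $\log n$, a reproducible private basis costs an additive $1/(n\epsilon\gamma)$ beyond the subspace error. This cost is unavoidable, and reaching it requires both a public seed and a mechanism that is not Frobenius-calibrated. We do not know whether the factor $\log n$ in Theorem 4 can be removed. The rate under pure differential privacy also remains open.

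---

# Supplementary Materials

## A PRIVACY AND AUXILIARY LEMMAS

**Proof of Theorems 1 and 3.** Fix $H$. The upper triangle of $A$ has $\ell_2$-sensitivity at most $\sqrt2/n$. Given $\tilde A$, the map $S$ and the thresholds are fixed, so the two clipped averages have sensitivities at most $2b_1/n$ and $2b_2/n$. Each of the three releases is therefore $(\epsilon/2)$-CDP. Composition and post-processing give both theorems. ∎

We use the Davis–Kahan theorem in the following form. If a symmetric matrix has $k$-th eigengap at least $\gamma$, a symmetric perturbation $E$ with $\|E\|<\gamma/2$ moves its top-$k$ eigenspace by principal angles whose sines are at most $\|E\|/(\gamma-\|E\|)$. We also use the standard bound $\mathbb E\|E\|^2\lesssim d/(n\epsilon)^2$ for the noise in Algorithm 1. It gives
$$\mathbb E\tau^2\lesssim d/N^2.\tag{4}$$

**Proof of Lemma 1.** The sines of the principal angles are at most $8\tau/7\le1/7$. Hence $L$ exists, and $\|L\|$, the largest tangent, is at most $2\tau$.

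Write $\tilde A=\operatorname{diag}(\Lambda_1,\Lambda_2)$ and $E=(E_{ij})$ in the basis $[\tilde U,\tilde U_\perp]$. Invariance of the range of $P$ under $A$ gives
$$L\Lambda_1-\Lambda_2L=-E_{21}-E_{22}L+LE_{11}+LE_{12}L .$$
The gap of $\tilde A$ is at least $3\gamma/4$, so (2) gives $L_1\Lambda_1-\Lambda_2L_1=\tilde U_\perp^\top A\tilde U=-E_{21}$. Subtracting and solving entrywise,
$$\|L-L_1\|_F\le\tfrac43\tau(2+\|L\|)\|L\|_F\le6\sqrt k\,\tau^2 .$$
Finally, $\|U-\tilde U-\tilde U_\perp L\|_F=\|(I+L^\top L)^{1/2}-I\|_F\le2\sqrt k\,\tau^2$. The triangle inequality gives the remaining claims. ∎

Let $p_j(M)$ be the sum of the principal $j\times j$ minors of $M$. We set $p_0=1$, and $p_j=0$ if $j$ is negative or exceeds the size of $M$.

**Lemma 2.** *Let $G\in\mathbb R^{k\times(k-1)}$ be Gaussian, with singular values $s_1\le s_2\le\cdots$, and put $\mu_j=p_j((G^\top G)^{-1})$. For $a,u>0$ and integers $\ell\ge1$, $j\ge0$:*

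1. $\Pr[s_1\le a]\le2ka^2$;
2. $\mathbb E\sum_{i>\ell}s_i^{-2}\le k/\ell$;
3. $\Pr[\mu_1>uk]\le6/u$;
4. $\mathbb E\sqrt{\mu_j}\le\frac\pi2\binom{k-1}j^{1/2}$.

*Proof.* (1) We follow Sankar et al. [2006]. For an independent Gaussian vector $g$, the variable $g^\top(G^\top G)^{-1}g$ has the law of $\|g\|^2/\chi_2^2$, with independent numerator and denominator. Given $G$, it is at least $s_1^{-2}$ with probability at least $1/4$. Hence $\frac14\Pr[s_1\le a]\le\Pr[\chi_2^2\le a^2\|g\|^2]\le ka^2/2$.

(2) Assume $\ell<k-1$, since otherwise the sum is empty. Delete $\ell$ columns to obtain $G_\ell$. By interlacing, the sum is at most $\operatorname{tr}(G_\ell^\top G_\ell)^{-1}$. This inverse Wishart trace has mean $(k-1-\ell)/\ell$.

(3) Apply (1) to $s_1^{-2}$, and apply Markov's inequality with (2) to the remaining terms.

(4) Let $1\le j\le k-1$, the other cases being trivial. Take an independent Gaussian $\Gamma\in\mathbb R^{(k-1)\times j}$ and put $w=\det(\Gamma^\top(G^\top G)^{-1}\Gamma)^{1/2}$. Given $G$, this is the norm of a wedge product that is linear in each column of $\Gamma$, and $\mathbb E_\Gamma w^2=j!\mu_j$. Applying $\mathbb E\|Tg\|\ge\sqrt{2/\pi}\|T\|_F$ to one column at a time gives
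$$\mathbb E_\Gamma w\ge(2/\pi)^{j/2}\sqrt{j!\mu_j}.$$
Given $\Gamma$, rotation invariance and Gram–Schmidt show that $w$ has the law of $\det(\Gamma^\top\Gamma)^{1/2}/(\chi_2\cdots\chi_{j+1})$, with independent factors. Now $\mathbb E\det(\Gamma^\top\Gamma)=j!\binom{k-1}j$, $\mathbb E\chi_2^{-1}=\sqrt{\pi/2}$, and $\mathbb E\chi_i^{-1}\le\sqrt{2/\pi}$ for $i\ge3$. Comparing the two estimates of $\mathbb Ew$ proves (4). ∎

**Lemma 3.** *Let $T$ be a random matrix with $k$ columns such that the law of $T^\top T$ is invariant under orthogonal conjugation. Let $S$ be a fixed matrix with $k$ columns, and let $\Gamma$ be an independent Gaussian matrix. Conditionally on the singular values of $T$,*
$$\Pr\big[|\operatorname{tr}(TS^\top\Gamma)|>x\|T\|_F\|S\|_F/\sqrt k\big]\le3e^{-x/2}.$$

*Proof.* Given $T$, the trace is centered Gaussian with variance $\|ST^\top\|_F^2$. Expand in the right singular vectors of $S$ and $T$. The ratio $\|ST^\top\|_F^2/(\|S\|_F\|T\|_F)^2$ is then a convex combination of variables, each distributed as a squared coordinate of a uniform unit vector in $\mathbb R^k$. Its $q$-th moment is thus at most $(2q-1)!!/k^q$.

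So $w=\sqrt k\operatorname{tr}(TS^\top\Gamma)/(\|T\|_F\|S\|_F)$ satisfies $\mathbb Ew^{2q}\le((2q-1)!!)^2\le(2q)!$. Hence $\mathbb E\cosh(w/2)\le4/3$, and Markov's inequality applies. ∎

**Lemma 4.** *For a Gaussian vector $\eta$, a vector $y\ne0$, a matrix $T$ and $b\ge0$,*
$$\Pr\big[|\langle y,\eta\rangle|\le\|T\eta\|+b\big]\le2(\|T\|_F+b)/\|y\| .$$

*Proof.* We may assume $\|T\|_F\le\|y\|/2$. Write $\eta=hy/\|y\|+\eta_\perp$, where $h\sim\mathcal N(0,1)$ is independent of $\eta_\perp$. The event implies $|h|\le2(\|T\eta_\perp\|+b)/\|y\|$. Now use $\Pr[|h|\le x]\le x$ and $\mathbb E\|T\eta_\perp\|\le\|T\|_F$. ∎

## B PROOF OF THEOREM 2

By (4), the event $\sqrt k\,\tau>1/8$ has probability $O(kd/N^2)$. Fix $E$ outside this event. Then $H_1,H_2$ are independent Gaussian matrices, and $L$, $L_1$ and all $S(x_i)$ are fixed. Moreover $\|L\|_F\le1/4$ and $\|L_1\|_F\le3\sqrt k\,\tau$. It suffices to prove that, conditionally on $E$,
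$$\Pr[o\ne\hat o]\lesssim k\tau^2+\log n/N.\tag{5}$$

**Step 1: clipping.** By Lemma 3 with $T=\operatorname{adj}H_1$, the probability that some $z_i$ is clipped is at most $3/n\le3/N$. Define
$$D=\det(H_1+L^\top H_2),\qquad D_1=\det H_1+\operatorname{tr}(\operatorname{adj}(H_1)L_1^\top H_2).$$
If nothing is clipped, then $o=\operatorname{sign}(D_1+\zeta)$. In that case an error implies
$$|D_1|\le|D-D_1|\quad\text{or}\quad|D_1|\le|\zeta|.\tag{6}$$

**Step 2: expansion of the determinant.** Put $\Sigma=(H_1^\circ)^\top H_1^\circ$, $v=(\det\Sigma)^{1/2}$ and $\mu_j=p_j(\Sigma^{-1})$, with $v=1$ if $k=1$. Let $\eta$ be the last column of $H$. For a fixed matrix $K$, write
$$\det(H_1+K^\top H_2)=\sum_{j=0}^kD^{(j)}(K),$$
where $D^{(j)}(K)$ has degree $j$ in $H_2$. Each term is linear in $\eta$. Thus $D^{(j)}(K)=\langle y^{(j)}(K),\eta\rangle$ for a vector $y^{(j)}(K)$ determined by $H^\circ$, and $\|y^{(0)}\|=v$. We claim that
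$$\mathbb E\big[\|y^{(j)}(K)\|/v\big]\le4j\|K\|_F^j\qquad(j\ge1).\tag{7}$$

The term $D^{(j)}(K)$ is a sum over $j$-element sets $I$. The summand for $I$ is the determinant with columns taken from $K^\top H_2$ on $I$ and from $H_1$ off $I$. Given $H_1$, distinct summands are orthogonal in $L^2$, as one sees by changing the sign of a column of $H_2$.

Let $F$ be an orthonormal basis of the orthogonal complement of the columns of $H_1$ off $I$. The summand for $I$ has conditional second moment
$$\det\big((H_1^\top H_1)_{I^cI^c}\big)\cdot j!\det(F^\top K^\top KF).$$
Given $H_1^\top H_1$, the span of $F$ is uniformly distributed, so the last determinant has mean $p_j(K^\top K)/\binom kj$. Since $j!\,p_j(K^\top K)\le\|K\|_F^{2j}$,
$$\mathbb E\big[D^{(j)}(K)^2\mid H_1^\top H_1\big]\le\|K\|_F^{2j}\,p_{k-j}(H_1^\top H_1)\Big/\binom kj .$$

Next split the principal minors according to whether they use the last column. The squared distance from that column to the span of $k-j-1$ others has mean $j+1$. Therefore
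$$\mathbb E\big[p_{k-j}(H_1^\top H_1)\mid H_1^\circ\big]=p_{k-j}(\Sigma)+(j+1)p_{k-j-1}(\Sigma)=v^2\big(\mu_{j-1}+(j+1)\mu_j\big).\tag{8}$$
Since $\|y^{(j)}(K)\|^2=\mathbb E_\eta D^{(j)}(K)^2$, Cauchy–Schwarz given $\Sigma$ and Lemma 2(4) bound the left side of (7) by $\frac\pi2(1+\sqrt{j+1})\|K\|_F^j$. This proves (7).

Write $D=\langle y,\eta\rangle$ and $D_1=\langle y_1,\eta\rangle$. Then $y-y_1=y^{(1)}(L-L_1)+\sum_{j\ge2}y^{(j)}(L)$. By (7) and Lemma 1,
$$\mathbb E\big[\|y-y_1\|/v\big]\lesssim\|L-L_1\|_F+\|L\|_F^2\lesssim k\tau^2.\tag{9}$$

**Step 3: $y_1$ is rarely short.** If $k=1$, then $\|y_1\|\ge1=v$. Otherwise let $a$ be the unit normal to the columns of $H_1^\circ$ with $\det[H_1^\circ,a]=v$. Let $T$ be the pseudoinverse of $H_1^\circ$, so that $\|T\|_F^2=\mu_1$. Evaluating $D_1$ at the unit vector $\eta=\tilde Ua$ gives
$$\|y_1\|\ge v\,\big|1+\operatorname{tr}(TL_1^\top H_2^\circ)\big| .$$
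Let $\mathsf e$ be an independent standard exponential variable. Lemma 3 and Lemma 2(3) give
$$\Pr[\|y_1\|<v/2]\le3\,\mathbb E\exp\Big(-\frac{\sqrt k}{4\|L_1\|_F\sqrt{\mu_1}}\Big)=3\Pr\Big[\mu_1>\frac{k}{16\|L_1\|_F^2\,\mathsf e^2}\Big]\lesssim k\tau^2.\tag{10}$$

**Step 4: conclusion.** Condition on a value of $H^\circ$ with $\|y_1\|\ge v/2$. By Lemma 4, the first event in (6) has probability at most $4\|y-y_1\|/v$.

For the second event, write $\zeta=\kappa g\|\operatorname{adj}H_1\|_F$, where $g\sim\mathcal N(0,1)$ is independent and $\kappa=16\log n/(N\sqrt k)$. The cofactors of the last column of $H_1$ have squared sum $v^2$, and all other cofactors are linear in $\eta$. Hence $\|\operatorname{adj}H_1\|_F^2=v^2+\|T'\eta\|^2$ for a matrix $T'$ determined by $H^\circ$. Equation (8) with $j=1$ gives $\|T'\|_F^2=2v^2\mu_1$.

By Lemma 4, given $g$, the second event has probability at most $4\kappa|g|(1+\sqrt{2\mu_1})$. By Lemma 2(4), this has mean $O(\log n/N)$. Together with Step 1, (9) and (10), this proves (5). ∎

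## C PROOF OF THEOREM 4

Put $\psi(u)=u\log(e+k/u)$ and $\psi(0)=0$. This function is increasing and concave, hence subadditive. We need an average-case perturbation bound for the polar factor.

**Lemma 5.** *Let $U$ be a frame in $\mathbb R^m$, and let $W\in\mathbb R^{m\times k}$ satisfy $W^\top W\succeq I$ and $\|U-W\|_F\le t$. For Gaussian $G\in\mathbb R^{m\times(k-1)}$,*
$$\mathbb E\|Q(U^\top G)-Q(W^\top G)\|_F^2\lesssim\psi(t^2).$$

*Proof.* We may assume $k\ge2$ and $t>0$.

*Reduction to aligned frames.* Write $W=U'F$, where $U'$ is a frame and $F\succeq I$ is symmetric. Since $U'$ is the frame nearest to $W$, we have $\|F-I\|_F\le t$ and $\|U-U'\|_F\le2t$. Li [1997] proves that, for $M$ of full column rank and invertible $F$,
$$\|Q(FM)-Q(M)\|_F^2\le\|F-I\|_F^2+\|F^{-1}-I\|_F^2 .$$
So we may replace $W$ by $U'$ at a cost of $O(t^2)$.

The matrix $UQ(U^\top G)$ depends only on the span of $U$, and likewise for $U'$. At a further cost of $O(t^2)$, we may therefore use principal vectors as the two frames. Then $U^\top U'=\operatorname{diag}(c_i)$, with $c_i\in[0,1]$ and $2\sum_i(1-c_i)\le4t^2$. The matrices $M=U^\top G$ and $M'=U'^\top G$ are Gaussian, and corresponding entries in row $i$ have correlation $c_i$.

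*Smoothing.* For $a>0$, let $f$ replace each singular value $s$ of a matrix by $\phi(s)=\min\{1,s/a\}$. This map is Lipschitz, being a rescaled projection onto a convex set. Let $s_1\le s_2\le\cdots$ be the singular values of $M$, and put $n_a=\mathbb E\#\{i:s_i<a\}$. Then $\mathbb E\|Q(M)-f(M)\|_F^2\le n_a$, and the same holds for $M'$.

Expand $f$ in Hermite polynomials and use $1-\prod_ic_i^{\alpha_i}\le\sum_i\alpha_i(1-c_i)$. By symmetry between the rows,
$$\mathbb E\|f(M)-f(M')\|_F^2\le2\sum_i(1-c_i)\,\mathbb E\|\nabla_{\text{row }i}f\|_F^2\le\frac{4t^2}k\,\mathbb E\|\nabla f\|_F^2 .$$

Almost everywhere, the singular values of the Jacobian of $f$ are $\phi'(s_i)$ and $\phi(s_i)/s_i$ for each $i$, and $(\phi(s_i)\pm\phi(s_j))/(s_i\pm s_j)$ for each $j<i$ [Candès et al., 2013]. Put $m_i=\max\{s_i,a\}$. The quotient with plus signs is at most $2/m_i$, and the other three are at most $1/m_i$. Thus $\|\nabla f\|_F^2\le5\sum_ii/m_i^2$. With $T_\ell=\mathbb E\sum_{i>\ell}m_i^{-2}$, we obtain
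$$\mathbb E\|Q(M)-Q(M')\|_F^2\lesssim n_a+\frac{t^2}k\sum_{\ell=0}^{k-2}T_\ell.\tag{11}$$

*Choice of $a$.* Lemma 2(2) gives $T_\ell\le k/\ell$ for $\ell\ge1$. If $t\le1$, take $a=t/\sqrt k$. Lemma 2(1) and (2) give $n_a\le3t^2$ and
$$T_0\le k+\int_a^\infty2x^{-3}\Pr[s_1\le x]\,dx\le2k+4k\log(1/t).$$
If $t>1$, take $b=\lceil t^2\rceil$ and $a=b/\sqrt k$. Then $n_a\le b+a^2k/b=2b$, and $T_\ell\le b/a^2+k/b=2k/b$ for all $\ell$. In both cases (11) is $O(\psi(t^2))$. ∎

**Proof of Theorem 4.** The loss never exceeds $4k$. By (4), the event $\tau>1/8$ therefore contributes $O(kd/N^2)$. Fix $E$ with $\tau\le1/8$, and take $U$ from Lemma 1. Then $\hat V=UR(U^\top H^\circ,\hat o)$.

For $O\in SO(k)$, the nonzero singular values of $I-O$ come in equal pairs. So one column accounts for at most half of $\|I-O\|_F^2$, and
$$\|R(Y,o)-R(Y',o)\|_F^2\le2\|Q(Y)-Q(Y')\|_F^2 .$$
Changing $o$ only negates the last column. Consequently,
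$$\|V-\hat V\|_F\le\|\tilde U-U\|_F+\sqrt2\,\|Q(Y)-Q(U^\top H^\circ)\|_F+2\cdot\mathbf 1\{o\ne\hat o\}.\tag{12}$$
Lemma 1 with (4) controls the first term, and Theorem 2 controls the third.

For the second term, $\|S(x_i)^\top H_2^\circ\|_F$ has mean at most $\sqrt k/\gamma$ and is $(1/\gamma)$-Lipschitz in $H_2^\circ$. By Gaussian concentration, it exceeds $b_2$ with probability at most $n^{-2}$. Clipping thus contributes $O(k/n)=O(1/N)$ to the risk.

Without clipping, $Y=W^\top G$, where
$$W=\begin{bmatrix}\tilde U+\tilde U_\perp L_1\\ \sigma I_k\end{bmatrix},\qquad G=\begin{bmatrix}H^\circ\\ Z\end{bmatrix}.$$
Here $W^\top W\succeq I$. Apply Lemma 5 to $W$ and to $U$ padded with $k$ zero rows. By Lemma 1,
$$\mathbb E\|Q(W^\top G)-Q(U^\top H^\circ)\|_F^2\lesssim\psi(64k\tau^4)+\psi(k\sigma^2)\lesssim k\tau^2+\frac{k(k+\log n)\log(e+N)}{N^2}.$$
We have $\log(e+N)\lesssim\log n$, and also
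$$\frac{k\log(e+N)}{N^2}\lesssim\frac{k(1+\sqrt N)}{N^2}\lesssim\frac1N+\frac{k^2}{N^2}.$$
Averaging over $E$ completes the proof. ∎

**Proof of Remark 3.** Use (12) with $Y=H_1^\circ$ and $o=\operatorname{sign}\det H_1$. Lemma 5 with $W=\tilde U$ bounds the mean square of the middle term by $C\psi(k\tau^2)$. When $\sqrt k\,\tau\le1/8$, Lemma 4 and (7) give
$$\Pr[o\ne\hat o]\le2\,\mathbb E\big[\|y-y^{(0)}\|/v\big]\lesssim\sqrt k\,\tau .$$
For larger $\tau$ the bound $\Pr[o\ne\hat o]\lesssim\sqrt k\,\tau$ is trivial. Jensen's inequality and (4) finish the proof. ∎

## D PROOF OF THEOREM 5

Under either privacy definition, neighboring output laws satisfy
$$d_{\rm TV}(\nu,\nu')\le\epsilon/2+\delta,\qquad\mathbb E_\nu F-\mathbb E_{\nu'}F\le2\epsilon(\mathbb E_{\nu'}F^2)^{1/2}+2\delta\|F\|_\infty\tag{13}$$
for every bounded $F$. For CDP, use Pinsker's inequality and $\chi^2(\nu\|\nu')\le e^{\epsilon^2}-1$. For DP, apply the definition to an event and its complement for the first bound, and to the level sets of the positive and negative parts of $F$ for the second.

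### D.1 Part (a)

Let $m=\lceil\sqrt2n\gamma\rceil\le3n\gamma$, $q=\lfloor1/\epsilon\rfloor$ and $u(\theta)=\cos\theta\,e_k+\sin\theta\,e_{k+1}$. Start from the dataset with $m$ copies each of $e_1,\dots,e_{k-1},u(0)$, padded with zero rows.

Replace the copies of $u(0)$ by $u(\pi/4)$, at most $q$ at a time. In the same way replace these by $u(\pi/2)$, then by $u(3\pi/4)$, and finally by $u(0)=-u(\pi)$. This gives a closed path $X_0,\dots,X_J=X_0$ with $J=4\lceil m/q\rceil\le28N$.

A mixture of $a$ and $m-a$ unit vectors at angle $\pi/4$ has unnormalized eigenvalues $\frac12\big(m\pm\sqrt{a^2+(m-a)^2}\big)$. Its leading direction lies between the two vectors. Hence every $X_j$ lies in $\mathcal X_\gamma$. Its principal subspace has a frame $U_j=[e_1,\dots,e_{k-1},u(\theta_j)]$, with $\theta_0=0$, $\theta_J=\pi$ and $|\theta_{j+1}-\theta_j|\le\pi/4$.

Fix the seed, and let $\hat V_j$ be the basis assigned to $X_j$. The signs $\det(U_j^\top\hat V_j)$ differ at $j=0$ and $j=J$, so they differ at some consecutive pair. For that pair, $\det(\hat V_j^\top\hat V_{j+1})<0$. This matrix therefore has a negative real eigenvalue. For a corresponding unit eigenvector $z$, we get $\|(\hat V_j-\hat V_{j+1})z\|^2>2$.

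The Frobenius balls of radius $1/\sqrt2$ about $\hat V_j$ and $\hat V_{j+1}$ are thus disjoint. By (13), the two output laws are within total variation $q(\epsilon/2+\delta)\le3/4$. The probabilities of missing the respective balls sum to at least $1/4$, so the two expected losses sum to at least $1/8$.

For a constant seed this gives $\mathcal R\ge1/16$. In general, summing over the path and averaging over the seed gives $J\mathcal R\ge1/8$. ∎

### D.2 Part (b)

Put $d'=d-k$, $m=\lceil2n\gamma\rceil$ and $r=\lfloor\sqrt{d'}/(100K\epsilon)\rfloor$, where $K\ge1$ is an absolute constant chosen below. If $r=0$, then $k$ and $d$ are bounded and part (a) suffices. Assume $r\ge1$. Since $N\ge\sqrt d$, we have $2Kr/m\le1/100$.

**The datasets.** For each $i\le k$, independently draw $\theta_i$ uniformly from $[-1,1]^{d'}$. Then draw $z_{i1},\dots,z_{ir}\in\{\pm1\}^{d'}$ with independent entries and mean $\theta_i$. The dataset contains the rows $(e_i,z_{il}/\sqrt{d'})/\sqrt2$, together with $m$ copies of each $(e_i,0)$, and is padded with zeros. The rows fit because $k(m+r)\le6kn\gamma\le n$.

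Let $\bar Z\in\mathbb R^{d'\times k}$ have columns $\frac1r\sum_lz_{il}$. Put $m'=m+r/2$ and $\beta=r/(2m'\sqrt{d'})$. Then
$$nA=\begin{bmatrix}m'I&B^\top\\B&M\end{bmatrix},\qquad B=m'\beta\bar Z,\qquad M=\frac1{2d'}\sum_{i,l}z_{il}z_{il}^\top .$$
For each $l$, the matrix $[z_{1l},\dots,z_{kl}]$ has independent uniform signs as entries, so its expected squared norm is $O(d')$. Hence $\mathbb E\|M\|\lesssim r$. Choose $K$ so that the event $\mathcal G=\{\|M\|\le Kr\}$ has probability at least $0.999$.

Since $BB^\top\preceq(r/2)M$, on $\mathcal G$ the matrix $nA$ is within $2Kr\le m'/100$ of $\operatorname{diag}(m'I,0)$ in spectral norm. Thus $X\in\mathcal X_\gamma$. By Davis–Kahan, the blocks of $P$ satisfy $\|I-P_{11}\|,\|P_{22}\|\le99^{-2}$. The lower left block of $PA=AP$ reads
$$m'P_{21}-B=MP_{21}-B(I-P_{11})-P_{22}B .$$
It follows that, on $\mathcal G$,
$$\|P_{21}-\beta\bar Z\|_F\le\beta\|\bar Z\|_F/50\le\beta\sqrt{kd'}/50.\tag{14}$$

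**Fingerprinting.** Let $f$ be the matrix $\beta^{-1}(VV^\top)_{21}$ with entries clipped to $[-1,1]$, and let $f_i$ be its columns.

Consider one entry $f_0$ of $f$, with corresponding parameter $\theta$ and samples $z_1,\dots,z_r$ of average $\bar z$. Put $g(\theta)=\mathbb E[f_0\mid\theta]$. Differentiating the likelihood and integrating by parts gives
$$\mathbb E\Big[f_0\sum_l(z_l-\theta)\Big]=\mathbb E[(1-\theta^2)g'(\theta)]=2\,\mathbb E[\theta f_0]\ge\tfrac23-2\,\mathbb E|f_0-\bar z|,\tag{15}$$
where the last step uses $\mathbb E[\theta\bar z]=1/3$.

On the other hand, run the algorithm with $z_{il}$ replaced by a conditionally independent copy. The statistic $\langle f_i,z_{il}-\theta_i\rangle$ then has mean zero and second moment at most $d'$. It is always bounded by $2d'$. Applying (13) conditionally and then Jensen's inequality, the original run satisfies
$$\mathbb E\langle f_i,z_{il}-\theta_i\rangle\le2\epsilon\sqrt{d'}+4\delta d'\le3\epsilon\sqrt{d'} .$$
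The sum over $i$ and $l$ is at most $kd'/3$. Comparing with (15), the average of $\mathbb E|f_0-\bar z|$ over all entries is at least $1/6$. Hence $\mathbb E\|f-\bar Z\|_F^2\ge kd'/36$.

By (14) and $\|VV^\top-P\|_F\le2\|V-\hat V\|_F$,
$$\frac{kd'}{36}\le\frac{4kd'}{1000}+\frac{2kd'}{2500}+\frac{8\mathcal R}{\beta^2}.$$
Therefore $\mathcal R\gtrsim\beta^2kd'\gtrsim kr^2/m^2\gtrsim kd/N^2$. Combining this with part (a) proves (b). ∎

## E PROOF OF THEOREM 6

Let $m=\lceil n\gamma\rceil\le2n\gamma$. For a frame $U$, let $X(U)$ contain $m$ copies of each column of $U$, padded with zeros. Then $A=(m/n)UU^\top$ and $X(U)\in\mathcal X_\gamma$. Fix the seed, and let $\ell(U)$ be the expected loss on $X(U)$. It suffices to bound $\mathbb E\,\ell(U)$ from below for a uniformly random frame $U$.

**A Lipschitz orientation function.** For a $k\times k$ matrix $M$, put $w(M)=\operatorname{sign}(\det M)\,s_{\min}(M)$. This is the signed distance to the singular matrices, so it is 1-Lipschitz. Define
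$$\varphi(U)=\mathbb E\,w(U^\top V),$$
where $V$ is the output on $X(U)$.

By (3), the law of $V$ depends only on $UU^\top$. Hence $\varphi(UO)=\det(O)\varphi(U)$ for orthogonal $O$. Condition (3) also gives
$$|\varphi(U)-\varphi(U')|\le(1+4m\epsilon)\|U-U'\|_F\le9N\|U-U'\|_F .$$
Since $w(U^\top\hat V)=\pm1$, we have $|\varphi(U)|\ge1-\sqrt{\ell(U)}$. Therefore
$$\rho:=\Pr[|\varphi(U)|\le1/2]\le4\,\mathbb E\,\ell(U).\tag{16}$$
Let $h=\operatorname{clip}_{1/2}(\varphi)$. Its gradient on the manifold of frames exists almost everywhere, has norm at most $9N$, and vanishes where $|\varphi|>1/2$.

**A random half-turn.** Independently draw uniform unit vectors $a\in\mathbb R^k$ and $b\in\operatorname{span}(U)^\perp$, and set
$$U_\theta=U+\big((\cos\theta-1)Ua+\sin\theta\,b\big)a^\top .$$
Then $U_\pi=U(I-2aa^\top)$, so $h(U_\pi)=-h(U)$.

The velocity is $\dot U_\theta=b_\theta a^\top$ with $b_\theta=\cos\theta\,b-\sin\theta\,Ua$. Given $a$, the matrix $[U_\theta,b_\theta]$ equals the uniform $(k+1)$-frame $[U,b]$ times a fixed orthogonal matrix. Thus $(U_\theta,\dot U_\theta)$ has the law of $(U,ba^\top)$ for every $\theta$.

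Integrating along the path and applying Cauchy–Schwarz over $a$ and $b$,
$$1-\rho\le2\,\mathbb E|h(U)|\le\pi\,\mathbb E|\langle\nabla h(U),ba^\top\rangle|\le\frac{\pi\,\mathbb E\|\nabla h(U)\|_F}{\sqrt{k(d-k)}}\le\frac{9\pi N\rho}{\sqrt{k(d-k)}} .$$
Since $d\ge2k$, this gives $\rho\gtrsim\min\{1,\sqrt{kd}/N\}$. Applying (16) and averaging over the seed proves the theorem. ∎
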